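# Sharp sparsity conditions for statistical inference on bilinear contrasts of multiple sparse precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study inference on the contrast $\sum_k a_k u^T\Theta_0^{[k]}v$ of the precision matrices of $K$ high-dimensional sub-Gaussian populations, where $u$ and $v$ are arbitrary unit vectors. Zhang, Bai, Li and Yang [arXiv:2303.01326] proved a central limit theorem for the de-biased fused graphical lasso (FGL) when $u$ and $v$ are coordinate vectors. We introduce an explicit rate $R(u)$, determined by the column sparsity $d$ and the sorted coordinates of $u$, and prove an oracle inequality at this rate for an estimator of $\Theta_0^{[k]}u$. The resulting de-biased statistic is computable in polynomial time, does not use $d$, and is asymptotically normal when $nR(u)R(v)\to0$. If $u$ and $v$ have the same sorted magnitudes and the dimension $p$ is large enough, this condition is also necessary, including its logarithmic factors. For the sum of an $m\times m$ block with $\log p\le m\le\sqrt n/\log p$, it reads $d=o(\sqrt{n/(m\log p)})$. We also show that the de-biased FGL does not reach this threshold.

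## 1. Introduction

Networks of genes, brain regions or financial assets are often described by undirected graphical models. If $\mathbf x$ is a $p$-variate normal vector with covariance $\Sigma_0$, the edges of its graph are the non-zero off-diagonal entries of the precision matrix $\Theta_0=\Sigma_0^{-1}$. When $p$ exceeds the sample size $n$, the sample covariance $\widehat\Sigma$ cannot be inverted, and one relies on sparsity. The standard estimator is the graphical lasso of Yuan and Lin [25] and Friedman et al. [11].

For $K$ related populations, Danaher et al. [9] introduced the FGL, which minimizes
$$
\sum_k\big\{\mathrm{tr}(\widehat\Sigma^{[k]}\Theta^{[k]})-\log\det\Theta^{[k]}+\lambda\|(\Theta^{[k]})^-\|_1\big\}+\rho\sum_{k<k'}\|(\Theta^{[k]}-\Theta^{[k']})^-\|_1. \tag{1}
$$
Here $A^-$ is the off-diagonal part of $A$. Zhang et al. [26] applied the correction $\widehat\Theta_d=2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$ of Janková and van de Geer [13] to this estimator. Their main theorem gives asymptotically normal estimators of $\sum_ka_k\Theta^{[k]}_{0ij}$ when $(p+s)\sqrt d=o(\sqrt n/\log p)$, or $s\sqrt d=o(\sqrt n/\log p)$ for a weighted version. In these conditions $s$ counts the non-zero off-diagonal entries and $d$ is the maximal degree.

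For a single entry the optimal condition is known. Nodewise methods require only $d=o(\sqrt n/\log p)$ (Ren et al. [19]; Janková and van de Geer [14, 15]), and Ren et al. proved a matching lower bound. Their theory extends to submatrices of fixed size, and Xia et al. [22] developed related two-sample tests.

Many comparisons between networks involve a growing number of entries. An example is the total edge weight between two pathways. We therefore consider
$$
\theta=\sum_{k=1}^Ka_k\,u^T\Theta_0^{[k]}v,\qquad \|u\|_2=\|v\|_2=1. \tag{2}
$$
Adding up the entrywise expansions of [15, Theorem 6] leaves a remainder of order $\|u\|_1\|v\|_1d\log p/n$. Other available results use different models. Chang and Kuchibhotla [5] treat arbitrary $u,v$ in dimension below $n$, and Hong et al. [12] study point estimation of quadratic forms when $p>n$. Chen et al. [6] and Fan et al. [10] place the sparsity assumption on the vector $\Theta_0u$. Linear functionals of one sparse vector were studied by Cai and Guo [2], Collier et al. [8] and, for general loadings, Xie and Huang [23, 24].

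We determine how sparse the matrices must be, direction by direction. Let $u_{(1)}\ge\dots\ge u_{(p)}$ be the sorted absolute coordinates of $u$, and put
$$
R(u)=\frac dn\sum_{i=1}^pu_{(i)}^2\Big\{\log p+d\log\Big(1+\frac{\sqrt{i\log p}}{d}\Big)\Big\}. \tag{3}
$$
We construct an estimator of $\theta$ with the same linear term as in [26] and a remainder of order $\sqrt{R(u)R(v)}$. For coordinate vectors this recovers the known optimal condition. For an $m\times m$ block with $m\ge\log p$, it lowers the remainder from $md\log p/n$ to at most a constant times $d\sqrt{m\log p}/n$. We prove a matching lower bound whenever $v$ is a signed permutation of $u$. This covers all entries, all square blocks and all quadratic forms. For other pairs we prove sufficiency only.

Several ingredients come from earlier work. The pilot estimator is the constrained $\ell_1$ estimator of Cai et al. [3]. Correction along a direction $\gamma$ that nearly solves $\Sigma\gamma=w$ in supremum norm follows Javanmard and Montanari [16]; see Liang and Tan [18] for dense loadings under misspecification. We compute $\gamma$ by Blackwell's approachability strategy [1] with an exponential potential [4]. Loading-dependent thresholds combined with Lepski's method [17] are used in [23], and the logarithm in (3) parallels the adaptive rate in [8]. We also use cross-fitting [7] and the method of two fuzzy hypotheses [20].

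Section 2 contains the oracle inequality, the central limit theorem and the lower bound. Section 3 evaluates the condition in examples and compares the method with the de-biased FGL. The proofs are in the Appendix.

## 2. Main results

The $K$ samples are independent, and each consists of $n$ i.i.d. centered vectors. The number $K$ and the constants $a_k$, not all zero, are fixed. All other quantities may depend on $n$. We let $n,p\to\infty$, and inequalities are asserted for large $n$. For convenience, $n$ is a multiple of 10.

We write $A_j$ for the $j$th column of $A$, $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $|||A|||_1=\max_j\|A_j\|_1$. The vector $u_S$ equals $u$ on $S$ and vanishes elsewhere, and $\|u\|_0$ is the size of the support of $u$. Set
$$
\ell=\log p,\qquad\delta_n=\sqrt{\ell/n},\qquad\psi(x)=d\log(1+\sqrt{x\ell}/d).
$$
The letters $c,C$ denote positive constants that depend only on the fixed constants in the assumptions.

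### 2.1. Oracle inequality

The first two conditions are those of [26].

**Condition 1 (Bounded eigenvalues).** For a constant $L>1$, the eigenvalues of every $\Theta_0^{[k]}$ lie in $[1/L,L]$.

**Condition 2 (Sub-Gaussianity).** For a constant $\kappa$, we have $E\exp\{(w^T\mathbf x^{[k]})^2/\kappa^2\}\le2$ for all $k$ and all unit vectors $w$.

**Condition 3 (Column sparsity).** For a number $d$ with $1\le d\le\sqrt n/\ell$,
$$
\max_{k,j}\sum_{i=1}^p\min\{1,\sqrt n\,|\Theta^{[k]}_{0ij}|\}\le d.
$$

The last inequality holds if every column has at most $d$ non-zero entries, and it also permits many small entries. It is the capped-$\ell_1$ condition of [19] with the cap placed at $n^{-1/2}$. The total number of edges is not otherwise restricted. For unit $u$,
$$
d\delta_n\le\ell^{-1/2},\qquad d\ell/n\le R(u)\le2d^2\ell/n\le 2/\ell. \tag{4}
$$

Fix a group and omit its superscript. We estimate $\Theta_0u$ from one half of its sample, cut into five parts of size $N=n/10$. The procedure uses $L$ and two tuning constants $M_0$ and $M$.

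*Step 1 (pilot).* With $\widehat\Sigma$ computed from part 1, let $\widetilde\Theta_j$ minimize $\|b\|_1$ subject to $\|\widehat\Sigma b-e_j\|_\infty\le M_0\delta_n$. Set $\widetilde\Theta_j=0$ if this is infeasible.

*Step 2 (linear forms of a column).* Take two further parts, one with observations $\mathbf x_1,\dots,\mathbf x_N$ and one with sample covariance $\widehat\Sigma'$. For a unit vector $w$, start from $Z_0=0$ and set
$$
g_t=\sinh(\delta_nZ_{t-1}),\qquad\gamma_t=-Lg_t/\|g_t\|_2,\qquad Z_t=Z_{t-1}+\mathbf x_t\mathbf x_t^T\gamma_t-w. \tag{5}
$$
Here $\sinh$ acts coordinatewise, and $\gamma_t=0$ if $g_t=0$. With $\gamma=N^{-1}\sum_{t=1}^N\gamma_t$, estimate $w^T\Theta_{0j}$ by
$$
q_j(w)=w^T\widetilde\Theta_j+\gamma^T(e_j-\widehat\Sigma'\widetilde\Theta_j).
$$
Extend this to all $w$ by positive homogeneity. We write $q_j$ for the version based on parts 2 and 3, and $q_j'$ for the version based on parts 4 and 5.

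*Step 3 (ranking).* Relabel the coordinates so that $|u_1|\ge|u_2|\ge\cdots$, and let $r_i=(\sum_{t\ge i}u_t^2)^{1/2}$. For each column $j$, give each $i$ in the support of $u$ the score
$$
r_i\exp\{-nq_j(e_i)^2/M\}.
$$
Order the support by increasing score, and let $S_{jt}$ consist of the first $t$ indices, $0\le t\le\|u\|_0$.

*Step 4 (selection).* Start from $\xi_0=0$. For $t=1,\dots,\|u\|_0$, let $\xi_t$ be the point nearest to $\xi_{t-1}$ in the interval
$$
\big[\,q_j'(u_{S_{jt}})-M\delta_n\|u_{S_{jt}}\|_2,\ \ q_j'(u_{S_{jt}})+M\delta_n\|u_{S_{jt}}\|_2\,\big]. \tag{6}
$$
The last of these points is the $j$th coordinate of the estimator $\widehat\beta(u)$.

The computation consists of $p$ linear programs and $O(p^2)$ runs of (5). It does not use $d$.

**Theorem 1.** *Suppose that Conditions 1–3 hold, and fix $M_0$ and then $M$ sufficiently large in terms of $L$ and $\kappa$. For every unit vector $u$, there is an event $\mathcal E$ of probability at least $1-10p^{-2}$ such that*
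$$
E\big[\|\widehat\beta(u)-\Theta_0u\|_2^2\,1_{\mathcal E}\big]\le CR(u).
$$

**Remark 1.** The proof uses the pilot only through the bound $|||\widetilde\Theta-\Theta_0|||_1\le C\ell^{-1/2}$. The FGL can replace Step 1 whenever it satisfies this bound with probability tending to one, as it does in the regime of Theorems 1 and 5 of [26].

### 2.2. Asymptotic property

We now test $H_0:\theta=0$ against $H_1:\theta\ne0$. In group $k$, compute $\widehat\beta(u)$ and $\widehat\beta(v)$ from one half of the sample and $\widehat\Sigma$ from the other, and form
$$
u^T\widehat\beta(v)+v^T\widehat\beta(u)-\widehat\beta(u)^T\widehat\Sigma\,\widehat\beta(v). \tag{7}
$$
Let $T^{[k]}$ be the average of (7) over the two orders of the halves, and put $T=\sum_ka_kT^{[k]}$.

For each observation $\mathbf x$ in group $k$, form the product $(\widehat\beta(u)^T\mathbf x)(\widehat\beta(v)^T\mathbf x)$, using the estimators from the half that does not contain $\mathbf x$. Let $\widehat V_k$ be the empirical variance of these $n$ products, and define
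$$
\widehat\sigma^2=\sum_ka_k^2\widehat V_k,\qquad
\sigma^2=\sum_ka_k^2\,\mathrm{Var}\big\{(u^T\Theta_0^{[k]}\mathbf x^{[k]})(v^T\Theta_0^{[k]}\mathbf x^{[k]})\big\}.
$$
As in [26], write $\Xi^{[k]}=-\Theta_0^{[k]}(\widehat\Sigma^{[k]}-\Sigma_0^{[k]})\Theta_0^{[k]}$, where $\widehat\Sigma^{[k]}$ uses the full sample.

**Theorem 2.** *Under the assumptions of Theorem 1, for all unit vectors $u$ and $v$,*
$$
T-\theta=\sum_ka_k\,u^T\Xi^{[k]}v+rem,\qquad rem=O_p\big(\sqrt{R(u)R(v)}\big), \tag{8}
$$
*and $\widehat\sigma^2-\sigma^2=o_p(1)$. If also $\sigma$ is bounded away from zero and*
$$
nR(u)R(v)\to0, \tag{9}
$$
*then $\sqrt n(T-\theta)/\widehat\sigma\to_DN(0,1)$. These statements hold uniformly over the distributions satisfying the assumptions.*

An asymptotic level-$\alpha$ test rejects $H_0$ when $\sqrt n|T|/\widehat\sigma$ exceeds the upper $\alpha/2$ normal quantile. For Gaussian data the assumption on $\sigma$ is automatic, because
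$$
\sigma^2=\sum_ka_k^2\big\{(u^T\Theta_0^{[k]}u)(v^T\Theta_0^{[k]}v)+(u^T\Theta_0^{[k]}v)^2\big\}\asymp1. \tag{10}
$$

### 2.3. Necessity of the sparsity condition

Let $\mathcal G(d)$ be the class of Gaussian models satisfying Conditions 1 and 3. These models satisfy Condition 2 with $\kappa$ depending only on $L$.

**Condition 4 (Equal profiles and high dimension).** We have $u_{(i)}=v_{(i)}$ for all $i$, $p\ge n$, and
$$
d\min\{d,\sqrt{\|u\|_0}\}\le p^{1/2-2\epsilon}
$$
for a constant $\epsilon\in(0,1/4)$.

For coordinate vectors, the last inequality is the assumption $p\ge d^\nu$, $\nu>2$, of [19].

**Theorem 3.** *Suppose that Condition 4 holds and $\ell\le d\le\sqrt n/\ell$. There is a constant $c>0$ such that every estimator $\widehat\theta$ satisfies*
$$
\sup_{\mathcal G(d)}P\{\widehat\theta-\theta\ge cR(u)\}+\sup_{\mathcal G(d)}P\{\widehat\theta-\theta\le-cR(u)\}\ge1-o(1). \tag{11}
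$$

Together with (8), this shows that $R(u)$ is the minimax rate in probability whenever $R(u)\ge n^{-1/2}$. It also gives the exact range of the central limit theorem.

**Corollary 1.** *Suppose that Condition 4 holds, $\ell=o(n^{1/6})$ and $1\le d\le\sqrt n/\ell$. An estimator with $\sqrt n(\widehat\theta-\theta)/\sigma\to_DN(0,1)$ uniformly over $\mathcal G(d)$ exists if and only if $\sqrt nR(u)\to0$. In that case $T$ is such an estimator.*

The restriction $d\le\sqrt n/\ell$ loses nothing here, since the classes increase with $d$ and $\sqrt nR(u)\ge1$ at $d=\sqrt n/\ell$.

Let $\mathcal G_0(d)$ be the subclass of $\mathcal G(d)$ in which every column has at most $d$ non-zero entries. We can transfer the lower bound to this subclass under a restriction on the support of $u$.

**Theorem 4 (Exactly sparse version).** *Under the assumptions of Theorem 3, inequality (11) holds with $\mathcal G_0(d)$ in place of $\mathcal G(d)$ in each of the following cases:*

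*(i) $\|u\|_0\le d/8$;*

*(ii) $\|u\|_0\,d^5\ell^4=o(n^2)$ and $nR(u)/(d\ell)\to\infty$.*

## 3. Examples

### 3.1. Block sums

Let $u$ and $v$ be the normalized indicators of two sets of $m$ variables. Then
$$
R(u)=R(v)\asymp\frac dn\{\ell+\psi(m)\},
$$
and (9) takes the following forms.

| Block size | Condition (9) |
|---|---|
| $m\le\log p$ | $d=o(\sqrt n/\log p)$ |
| $\log p\le m\le\sqrt n/\log p$ | $d=o\big(\sqrt{n/(m\log p)}\big)$ |
| $m\ge\sqrt n\,p^{c}$ for a fixed $c>0$ | $d=o(n^{1/4}/\sqrt{\log p})$ |

In particular, a block of side $\log p$ requires no more sparsity than a single entry.

If $p\asymp n^b$ with $b>1$, Condition 4 holds when $d$ is of the threshold order, so each threshold is sharp over $\mathcal G(d)$. If also $m\asymp n^a$ with $0<a<3/4$ and $a\ne1/3$, Theorem 4 shows that the threshold is sharp over $\mathcal G_0(d)$.

### 3.2. Polynomially decaying weights

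Let $u_{(i)}=v_{(i)}$ be proportional to $i^{-a}$, and suppose that $\ell\le d^2\le p$. Splitting (3) at $i=d^2/\ell$ gives
$$
R(u)\asymp\frac{d\ell}n\quad(a>3/4),\qquad
R(u)\asymp\frac{d\ell+d^{4-4a}\ell^{2a-1}}n\quad(1/2<a<3/4).
$$
For $3/4<a<1$, the single-entry condition therefore suffices, although $\|u\|_1\asymp p^{1-a}$. For $1/2<a<3/4$, the threshold is $n^{1/(8-8a)}$ up to powers of $\log p$. Every exponent between $1/4$ and $1/2$ occurs.

### 3.3. Comparison with the de-biased FGL

The gain in Theorem 2 cannot be obtained by a sharper analysis of the statistic in [26].

**Proposition 1.** *Let $K=2$, and let $m<d$ be positive integers with $d\le\min\{\sqrt n/\ell,\,p/2\}$. Let $u$ be the normalized indicator of $m$ variables. There is a model in $\mathcal G_0(d)$ with $u^T(\Theta_0^{[1]}-\Theta_0^{[2]})u=0$ for which the minimizer of (1), with any $\lambda\ge4\delta_n$ and $\rho\ge0$, satisfies*
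$$
u^T(\widehat\Theta_d^{[1]}-\widehat\Theta_d^{[2]})u=-(1+o(1))\frac{m(d-1)\ell}n+O_p(n^{-1/2}).
$$

For example, take $m=d-1$ and $p$ polynomial in $n$. The de-biased FGL loses root-$n$ consistency once $d\gg n^{1/4}/\sqrt{\log p}$, whereas $T$ is asymptotically normal for $d=o((n/\log p)^{1/3})$.

## References

[1] Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

[2] Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

[3] Cai, T.T., Liu, W., Luo, X., 2011. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

[4] Cesa-Bianchi, N., Lugosi, G., 2006. *Prediction, Learning, and Games.* Cambridge University Press.

[5] Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

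[6] Chen, X., Xu, M., Wu, W.B., 2015. Regularized estimation of linear functionals of precision matrices for high-dimensional time series. arXiv:1506.03832.

[7] Chernozhukov, V., et al., 2018. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

[8] Collier, O., Comminges, L., Tsybakov, A.B., Verzelen, N., 2018. Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* 46, 3130–3150.

[9] Danaher, P., Wang, P., Witten, D.M., 2014. The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 373–397.

[10] Fan, J., Weng, H., Zhou, Y., 2019. Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

[11] Friedman, J., Hastie, T., Tibshirani, R., 2008. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9, 432–441.

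[12] Hong, S., Li, W., Pan, G., 2026. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

[13] Janková, J., van de Geer, S., 2015. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9, 1205–1229.

[14] Janková, J., van de Geer, S., 2017. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26, 143–162.

[15] Janková, J., van de Geer, S., 2018. Inference in high-dimensional graphical models. arXiv:1801.08512.

[16] Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

[17] Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

[18] Liang, L., Tan, Z., 2025. Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

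[19] Ren, Z., Sun, T., Zhang, C.-H., Zhou, H.H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 991–1026.

[20] Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation.* Springer.

[21] Vershynin, R., 2018. *High-Dimensional Probability.* Cambridge University Press.

[22] Xia, Y., Cai, T., Cai, T.T., 2015. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102, 247–266.

[23] Xie, J., Huang, D., 2025. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

[24] Xie, J., Huang, D., 2026. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

[25] Yuan, M., Lin, Y., 2007. Model selection and estimation in the Gaussian graphical model. *Biometrika* 94, 19–35.

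[26] Zhang, Q., Bai, Z., Li, L., Yang, H., 2023. Application of fused graphical lasso to statistical inference for multiple sparse precision matrices. arXiv:2303.01326.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

We work in one group and write $\Theta,\Sigma$ for $\Theta_0,\Sigma_0$. Products of sub-Gaussian variables are sub-exponential. Hence Bernstein's inequality [21, Lemma 2.7.7 and Theorem 2.8.1] gives, for fixed vectors $a,b$ and a sample covariance based on at least $N$ observations,
$$
P\big\{|a^T(\widehat\Sigma-\Sigma)b|>C\|a\|_2\|b\|_2\sqrt{t/n}\big\}\le2e^{-t},\qquad0\le t\le n. \tag{A.1}
$$
We begin with two lemmas.

**Lemma 1.** *With probability at least $1-4p^{-2}$, we have $|||\widetilde\Theta-\Theta|||_1\le C\ell^{-1/2}$.*

*Proof.* By (A.1) with $t=4\ell$, both $\|\widehat\Sigma-\Sigma\|_\infty$ and $\|\widehat\Sigma\Theta-I\|_\infty$ are at most $M_0\delta_n$ with the stated probability. On this event $\Theta_j$ is feasible.

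Put $h=\widetilde\Theta_j-\Theta_j$ and $S=\{i:|\Theta_{ij}|\ge n^{-1/2}\}$. Condition 3 gives $|S|\le d$ and $\sum_{i\notin S}|\Theta_{ij}|\le d/\sqrt n$. Since $\|\widetilde\Theta_j\|_1\le\|\Theta_j\|_1$,
$$
\|h\|_1\le2\|h_S\|_1+2d/\sqrt n\le2\sqrt d\,\|h\|_2+2d/\sqrt n.
$$
Thus either $\|h\|_1\le4d/\sqrt n$ or $\|h\|_1\le4\sqrt d\|h\|_2$. In the second case,
$$
\frac{\|h\|_1^2}{16Ld}\le h^T\Sigma h\le2M_0\delta_n\|h\|_1+M_0\delta_n\|h\|_1^2.
$$
As $d\delta_n\to0$, both cases give $\|h\|_1\le Cd\delta_n\le C\ell^{-1/2}$. ∎

**Lemma 2.** *Condition on a pilot satisfying the bound in Lemma 1. There is a constant $C_1\ge1$ such that, for fixed $j$ and $w$,*
$$
P\big\{|q_j(w)-w^T\Theta_j|>C_1\|w\|_2\sqrt{t/n}\big\}\le3e^{-t},\qquad1\le t\le4\ell.
$$
*The same holds for $q_j'$.*

*Proof.* We may take $\|w\|_2=1$. Let $D_t=Z_t-Z_{t-1}$, and let $E_{t-1}$ denote expectation given $\mathbf x_1,\dots,\mathbf x_{t-1}$. Since $\|\gamma_t\|_2\le L$, each coordinate of $D_t$ is conditionally sub-exponential with bounded norm. If $g_t\neq0$, Condition 1 gives
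$$
g_t^TE_{t-1}D_t=-L\frac{g_t^T\Sigma g_t}{\|g_t\|_2}-g_t^Tw\le0.
$$
The left side is zero if $g_t=0$.

Put $\Phi_t=\sum_i\cosh(\delta_nZ_{ti})$. Taylor's formula gives
$$
\cosh(a+b)\le\cosh a+b\sinh a+b^2e^{|b|}\cosh a.
$$
Since $\delta_n\to0$, it follows that $E_{t-1}\Phi_t\le(1+C\delta_n^2)\Phi_{t-1}$. Hence $E\Phi_N\le p^{1+C}$.

The vector $Z_N-N(\Sigma\gamma-w)$ is the sum of the martingale differences $D_t-E_{t-1}D_t$. Each of its coordinates $H$ therefore satisfies $E\cosh(\delta_nH)\le e^{CN\delta_n^2}\le p^C$. By Markov's inequality, with probability at least $1-p^{-4}$, both this vector and $Z_N$ have supremum norm at most $C\ell/\delta_n=Cn\delta_n$. On that event,
$$
\|\Sigma\gamma-w\|_\infty\le C\delta_n. \tag{A.2}
$$

Finally,
$$
q_j(w)-w^T\Theta_j=(w-\Sigma\gamma)^T(\widetilde\Theta_j-\Theta_j)-\gamma^T(\widehat\Sigma'-\Sigma)\widetilde\Theta_j.
$$
By (A.2) and Lemma 1, the first term is at most $C/\sqrt n$ in absolute value. Apply (A.1) conditionally on $\gamma$ to the second term, using $\|\gamma\|_2\le L$ and $\|\widetilde\Theta_j\|_2\le C$. The total failure probability is at most $p^{-4}+2e^{-t}\le3e^{-t}$. ∎

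We now prove the theorem. Take $M\ge16C_1^2$ and condition on a pilot as in Lemma 2. Define two events:

- $\mathcal A$ is the event that $|q_j(e_i)-\Theta_{ij}|\le2C_1\delta_n$ for all $i,j$.
- $\mathcal B$ is the event that, for all $j,t$, the interval (6) contains $u_{S_{jt}}^T\Theta_j$.

The sets $S_{jt}$ do not depend on parts 4 and 5. Lemma 2 thus shows that each event has probability at least $1-3p^{-2}$. We take $\mathcal E$ to be their intersection with the event of Lemma 1.

*The selection step.* Fix $j$, and put
$$
b_t=\sum_{i\notin S_{jt}}|u_i\Theta_{ij}|,\qquad \varepsilon_t=|\xi_t-u^T\Theta_j|.
$$
On $\mathcal B$ we have $\varepsilon_t\le b_t+2M\delta_n\|u_{S_{jt}}\|_2$, also for $t=0$. Moreover, $\xi_t$ lies between $\xi_{t-1}$ and $u_{S_{jt}}^T\Theta_j$, so $\varepsilon_t\le\max\{\varepsilon_{t-1},b_t\}$. Since $b_t$ is non-increasing,
$$
|\widehat\beta_j(u)-u^T\Theta_j|\le\min_t\big\{b_t+2M\delta_n\|u_{S_{jt}}\|_2\big\}\quad\text{on }\mathcal B. \tag{A.3}
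$$

*A comparison set.* From now on, $i$ ranges over the support of $u$. Put
$$
\vartheta_i=\sqrt n\,\Theta_{ij},\qquad Y_i=\sqrt n\,q_j(e_i),\qquad z_i=Y_i-\vartheta_i,\qquad\omega_i=\min\{1,|\vartheta_i|\},
$$
$$
\mu_i=u_i^2\{\ell+\psi(r_i^2/u_i^2)\},\qquad\tau_j^2=\sum_i\omega_i\mu_i.
$$
We claim that
$$
nE\big[|\widehat\beta_j(u)-u^T\Theta_j|^2\,1_{\mathcal A\cap\mathcal B}\big]\le C\tau_j^2. \tag{A.4}
$$
If $\tau_j=0$, this follows from (A.3) with $t=0$. Otherwise, put
$$
h=\tau_j/\sqrt\ell,\qquad x_i=r_i/h,\qquad S=\{i:r_ie^{-Y_i^2/M}\le h\}.
$$
The set $S$ is one of the $S_{jt}$. By (A.3), it suffices to bound the second moments on $\mathcal A$ of $\sqrt\ell\|u_S\|_2$ and of $\sum_{i\notin S}|u_i\vartheta_i|$ by $C\tau_j^2$.

Lemma 2 and the definition of $\mathcal A$ give $P(\mathcal A\cap\{z_i^2>C_1^2t\})\le3e^{-t}$ for all $t\ge0$. Consequently,
$$
E\big[1_{\mathcal A}\exp\{z_i^2/(2C_1^2)\}\big]\le4. \tag{A.5}
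$$

*The selected coordinates.* The indices with $|\vartheta_i|\ge1$ contribute at most $\tau_j^2$ to $\ell\|u_S\|_2^2$. If $|\vartheta_i|<1$, then $Y_i^2\le2+2z_i^2$. Also, $i\in S$ means $e^{4Y_i^2/M}\ge x_i^4$. By (A.5) and Markov's inequality,
$$
P(\mathcal A\cap\{i\in S\})\le C\min\{1,h^4/r_i^4\}.
$$
Since $u_i^2=r_i^2-r_{i+1}^2$ and the integrand below is non-increasing,
$$
\sum_iu_i^2\min\{1,h^4/r_i^4\}\le\int_0^\infty\min\{1,h^4/x^2\}\,dx=2h^2.
$$
Therefore $E[\ell\|u_S\|_2^21_{\mathcal A}]\le C\tau_j^2$.

*The omitted coordinates.* If $i\notin S$, then $x_i>1$ and $Y_i^2<M\log x_i$. Considering the cases $|\vartheta_i|\le1$ and $|\vartheta_i|>1$ separately gives
$$
|\vartheta_i|1_{\{i\notin S\}}\le\omega_i\big(1+|z_i|+\sqrt{M\log x_i}\big)1_{\{x_i>1\}}.
$$
By Minkowski's inequality and (A.5),
$$
\Big\{E\Big[1_{\mathcal A}\Big(\sum_{i\notin S}|u_i\vartheta_i|\Big)^2\Big]\Big\}^{1/2}\le C\sum_i\omega_i|u_i|\sqrt{\log(1+x_i^2)}. \tag{A.6}
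$$
Let $y_i=r_i\sqrt\ell/(d|u_i|)$. Then $x_i=d|u_i|y_i/\tau_j$ and
$$
\mu_i\ge du_i^2\log(1+y_i)\ge du_i^2\frac{y_i}{1+y_i}.
$$
It follows that
$$
\log(1+x_i^2)\le2\log(1+y_i)+\frac{x_i^2}{(1+y_i)^2}\le\frac{2\mu_i}{du_i^2}+\frac{\mu_i^2}{\tau_j^2u_i^2}.
$$
By the Cauchy–Schwarz inequality and $\sum_i\omega_i\le d$, the sum on the right of (A.6) is at most
$$
\sum_i\omega_i\sqrt{2\mu_i/d}+\sum_i\omega_i\mu_i/\tau_j\le(\sqrt2+1)\tau_j.
$$
This proves (A.4).

*Summation over the columns.* Condition 3 and the symmetry of $\Theta$ give $\sum_j\tau_j^2\le d\sum_i\mu_i$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. Hence $\psi(x)\le\psi(i)+\psi'(i)x$ and $\sum_{i\le t}\psi'(i)\le\psi(t)$. Therefore
$$
\sum_iu_i^2\psi(r_i^2/u_i^2)\le\sum_iu_i^2\psi(i)+\sum_tu_t^2\sum_{i\le t}\psi'(i)\le2\sum_iu_i^2\psi(i).
$$
Thus $\sum_j\tau_j^2\le2nR(u)$, and summing (A.4) over $j$ proves the theorem. ∎

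### A.2. Proof of Theorem 2

Fix a group and an order of the halves. Put $\Delta_u=\widehat\beta(u)-\Theta u$, $\Delta_v=\widehat\beta(v)-\Theta v$ and
$$
\zeta(\mathbf x)=(\widehat\beta(u)^T\mathbf x)(\widehat\beta(v)^T\mathbf x)-(u^T\Theta\mathbf x)(v^T\Theta\mathbf x).
$$
Let $\bar\zeta$ be the average of $\zeta$ over the second half, and let $E'$ denote expectation given the first half. Expanding (7) shows that it equals
$$
u^T\Theta v-u^T\Theta(\widehat\Sigma-\Sigma)\Theta v-\Delta_u^T\Sigma\Delta_v-(\bar\zeta-E'\zeta).
$$
By Theorem 1, $\Delta_u^T\Sigma\Delta_v=O_p(\sqrt{R(u)R(v)})$. By Condition 2, Theorem 1 and (4),
$$
E'\zeta^2\le C\big(\|\Delta_u\|_2^2+\|\Delta_v\|_2^2+\|\Delta_u\|_2^2\|\Delta_v\|_2^2\big)=O_p(R(u)+R(v)). \tag{A.7}
$$
Chebyshev's inequality gives $\bar\zeta-E'\zeta=O_p(\{(R(u)+R(v))/n\}^{1/2})$. This is $O_p(\sqrt{R(u)R(v)})$, because both rates are at least $1/n$. Averaging over the two orders and summing over the groups yields (8).

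By (4) and (A.7), the empirical mean of $\zeta^2$ is $o_p(1)$. The variables $(u^T\Theta\mathbf x)(v^T\Theta\mathbf x)$ have bounded fourth moments, so their empirical variance is consistent. Hence $\widehat\sigma^2-\sigma^2=o_p(1)$.

The Berry–Esseen theorem applies to the linear term in (8), and (9) makes the remainder $o_p(n^{-1/2})$. Slutsky's lemma gives the limit. All bounds depend only on the constants in the assumptions, which proves uniformity. ∎

### A.3. Proof of Theorem 3

Choose a group with $a_k\ne0$ and give all other groups the identity precision matrix. It then suffices to treat one sample and $\theta=u^T\Theta v$. Write $R=R(u)$ and $\phi=\ell+\psi$. We construct two priors that separate $\theta$ by a multiple of $R$ but induce asymptotically indistinguishable data.

*Step 1: directions shared by $u$ and $v$.* Let $\mathcal M$ be the set of numbers $m=1,2,4,\dots$ with $m\le\min\{p/8,\|u\|_0\}$, and let $m^*$ be its largest element.

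For $i=1,\dots,2m^*-1$ in turn, select an unused coordinate maximizing $|u_j|$ and an unused coordinate maximizing $|v_j|$. The two may coincide. Both maxima lie in $[u_{(2i-1)},u_{(i)}]$.

Let $f_i$ be a unit vector on the selected coordinates that bisects the smaller angle between the lines spanned by the restrictions of $u$ and $v$. If a restriction vanishes, take any unit vector on these coordinates. Orient $f_i$ so that $f_i^Tu\ge0$. The $f_i$ have disjoint supports of size at most two. For $m\le i<2m$,
$$
f_i^Tu\ \text{ and }\ |f_i^Tv|\quad\text{lie in}\quad\big[u_{(4m-3)}/\sqrt2,\ \sqrt2\,u_{(m)}\big]. \tag{A.8}
$$
Choose $J_m\subset\{m,\dots,2m-1\}$ of size $\lceil m/2\rceil$ and a sign $s_m$ such that $s_mf_i^Tv\ge0$ on $J_m$.

Let $U$ be the set of used coordinates and $V$ its complement. Then $|U|\le4\|u\|_0$ and $|V|\ge p/2$. Since $\phi$ is increasing, $\phi(2x)\le2\phi(x)$ and $\|u\|_0<16m^*$, we have
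$$
cR\le\frac dn\sum_{m\in\mathcal M}m\phi(m)u_{(4m-3)}^2\le\frac dn\sum_{m\in\mathcal M}m\phi(m)u_{(m)}^2\le CR. \tag{A.9}
$$
For the first inequality, group the terms of (3) by $4m-3\le i<8m-3$, extending the last group to $16m^*$. For the last inequality, group them by $m/2<i\le m$.

*Step 2: the priors.* Fix $c_1\in(0,1/8]$ with $\epsilon/(2c_1^2)\ge e$. Define
$$
g_m=1,\qquad z_m=p^\epsilon\qquad(m<\ell),
$$
$$
g_m=\lfloor c_1\min\{d,\sqrt{m\ell}\}\rfloor,\qquad z_m=\min\Big\{p^\epsilon,\frac{\epsilon m\ell}{2g_m^2}\Big\}\qquad(m\ge\ell).
$$
In the second case $2\le g_m\le|J_m|$ and $z_m\ge e$. For a small constant $c_0>0$, put
$$
\tau_m^2=\frac{\log z_m}{2n}\le\delta_n^2,\qquad\alpha_m=\frac{c_0dm}{pg_m}.
$$
These choices give
$$
ng_m\tau_m^2\asymp\phi(m). \tag{A.10}
$$
Indeed, both sides are of order $\ell$ if $m<\ell$, and of order $\sqrt{m\ell}$ if $\ell\le m\le d^2/\ell$. For larger $m$, both are of order $d\log(1+\sqrt{m\ell}/d)$, because $d\ge\ell$ and the logarithm is at most $\ell$.

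For $m\ge\ell$ we have $dm/g_m\le C(m+d\sqrt m)$. Since $d\le\sqrt p$, it follows that $\sum_m\alpha_m\le Cc_0$. We take $c_0$ so small that this sum is at most $1/2$ and $8ec_0\le e^{-8}$.

Let $S$ be a uniformly chosen subset of $J_m$ of size $g_m$, and consider
$$
b=\tau_m\sum_{i\in S}\varepsilon_if_i.
$$
Let $\nu_m^+$ be the law of $b$ when all $\varepsilon_i$ equal one uniform random sign. For $m\ge\ell$, let $\nu_m^-$ be its law when the $\varepsilon_i$ are independent uniform signs. For $m<\ell$, let $\nu_m^-$ be the point mass at zero.

Under the prior $\Pi_1$, draw the vectors $b_j$, $j\in V$, independently. With probability $\alpha_m$, the vector $b_j$ has type $m$ and law $\nu_m^{s_m}$. With the remaining probability it is zero. The prior $\Pi_0$ uses $\nu_m^{-s_m}$ instead.

Let $B$ be the $p\times p$ matrix with rows $b_j^T$ for $j\in V$ and zero rows otherwise. Set
$$
\Theta=(I-B)^T(I-B).
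$$
In this model $\mathbf x_U$ is standard normal. Given $\mathbf x_U$, the coordinates $x_j$, $j\in V$, are independent $N(b_j^T\mathbf x_U,1)$.

*Step 3: membership in $\mathcal G(d)$.* Each row of $B$ has at most $d/4$ non-zero entries. The number of non-zero entries in a column is binomial with mean at most $2c_0d$. By Chernoff's bound, it exceeds $d/4$ with probability at most $(8ec_0)^{d/4}\le p^{-2}$.

Suppose that no column exceeds this bound, which has probability at least $1-1/p$. As $\|B\|_\infty\le\delta_n$, both $|||B|||_1$ and $|||B^T|||_1$ are at most $d\delta_n/4$. By (4), Condition 1 holds. Furthermore,
$$
\sum_i\min\{1,\sqrt n|\Theta_{ij}|\}\le1+\frac d4+\sqrt n\,|||B^TB|||_1\le1+\frac d4+\frac d{16}\le d.
$$

*Step 4: separation.* We have
$$
\theta=u^Tv+\sum_{j\in V}\big\{(b_j^Tu)(b_j^Tv)-u_jb_j^Tv-v_jb_j^Tu\big\},
$$
and $Eb_j=0$ under both priors. By (A.8),
$$
s_m\int(b^Tu)(b^Tv)\,d(\nu_m^+-\nu_m^-)\ge\tfrac14g_m^2\tau_m^2u_{(4m-3)}^2.
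$$
For $m\ge\ell$, the diagonal terms cancel and $g_m(g_m-1)$ non-negative terms remain. For $m<\ell$, there is a single term. Since $p\alpha_mg_m=c_0dm$, (A.9) and (A.10) yield
$$
E_{\Pi_1}\theta-E_{\Pi_0}\theta\ge4c_2R \tag{A.11}
$$
for a constant $c_2>0$.

For a vector of type $m$, both $(b^Tu)^2$ and $(b^Tv)^2$ are at most $h_m=2g_m^2\tau_m^2u_{(m)}^2$. By (A.9) and (A.10), $\sum_mp\alpha_mh_m\le CR$. Since $p\alpha_m\ge c_0d$, we also have $h_m\le CR/d$. Under either prior, therefore,
$$
\mathrm{Var}(\theta)\le C\sum_mp\alpha_mh_m^2+C\sum_m\alpha_mh_m\le C\Big(\frac{R^2}d+\frac Rp\Big)=o(R^2). \tag{A.12}
$$
The last step uses $d\ge\ell$ and $pR\ge d\ell$.

*Step 5: indistinguishability.* Let $X$ be the $n\times|U|$ data matrix of the coordinates in $U$. Its law is the same under both priors. Regard each $b$ as a vector on $U$. Given $X$ and $b$, a data column $y$ indexed by $V$ has density
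$$
\Lambda_b=\exp(y^TXb-\|Xb\|_2^2/2)
$$
with respect to $N(0,I_n)$. Let $E_*$ denote expectation when $X$ and $y$ are independent and standard normal. Gaussian integration gives
$$
F(b,b'):=E_*\Lambda_b\Lambda_{b'}=E_*\exp(b^TX^TXb')=\big\{(1-b^Tb')^2-\|b\|_2^2\|b'\|_2^2\big\}^{-n/2}.
$$
All vectors in the priors satisfy $\|b\|_2^2\le d\delta_n^2\le n^{-1/2}$. Hence, for two vectors of type $m$ with index sets $S$ and $S'$,
$$
0\le F(b,b')\le\exp(1+2n|b^Tb'|)\le e\,z_m^{|S\cap S'|}. \tag{A.13}
$$

Put $D_m=\int\Lambda_b\,d(\nu_m^+-\nu_m^-)$. For $m<\ell$, (A.13) gives $E_*D_m^2\le Cp^\epsilon$.

For $m\ge\ell$, write $E_*D_m^2=\iint F\,d(\nu_m^+-\nu_m^-)^{\otimes2}$. The norms of $b$ and $b'$ are constant. Given $S,S'$ with $|S\cap S'|\le1$, the law of $b^Tb'$ is the same under all four products of $\nu_m^+$ and $\nu_m^-$. These contributions cancel. For larger overlaps,
$$
P(|S\cap S'|=t)\le\binom{g_m}t\Big(\frac{g_m}{|J_m|}\Big)^t\le\frac{(2g_m^2/m)^t}{t!}.
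$$
With $\mu=2g_m^2z_m/m\le\epsilon\ell$, we obtain
$$
E_*D_m^2\le C\sum_{t\ge2}\frac{\mu^t}{t!}\le C\mu^2p^\epsilon.
$$

Thus $\alpha_m(E_*D_m^2)^{1/2}$ is at most $Cd\ell p^{\epsilon/2-1}$ for $m<\ell$, and at most $Cdg_mp^{3\epsilon/2-1}$ for $m\ge\ell$. By Condition 4, both bounds are at most $C\ell p^{-(1+\epsilon)/2}$.

Let $P_0,P_1$ be the marginal laws of the data. Under $P_0$ and $P_1$, the columns indexed by $V$ are conditionally i.i.d. given $X$. Their densities $Q_0,Q_1$ with respect to $N(0,I_n)$ satisfy $Q_0\ge1/2$ and $Q_1-Q_0=\sum_ms_m\alpha_mD_m$. Bounding each conditional Kullback–Leibler divergence by the chi-square divergence, and using $|\mathcal M|\le2\ell$, we get
$$
\mathrm{KL}(P_1\|P_0)\le2p\Big\{\sum_m\alpha_m(E_*D_m^2)^{1/2}\Big\}^2\le C\ell^4p^{-\epsilon}\to0.
$$
By Pinsker's inequality, the total variation distance tends to zero.

*Step 6: conclusion.* Let $\bar\theta$ be the midpoint of the two prior means of $\theta$. By Step 5, every estimator satisfies
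$$
P_0(\widehat\theta\ge\bar\theta)+P_1(\widehat\theta<\bar\theta)\ge1-o(1).
$$
By (A.11), (A.12) and Chebyshev's inequality, with probability tending to one we have $\theta\le\bar\theta-c_2R$ under $\Pi_0$ and $\theta\ge\bar\theta+c_2R$ under $\Pi_1$. By Step 3, both priors give mass $1-o(1)$ to $\mathcal G(d)$. This proves (11). ∎

### A.4. Proof of Corollary 1

Sufficiency follows from Theorem 2 and (10), since $R(u)=R(v)$.

Conversely, suppose that $\sqrt nR(u)\ge c'>0$ along a subsequence. If $d<\ell$, then (4) gives $\sqrt nR(u)\le2\ell^3/\sqrt n\to0$. So $d\ge\ell$ eventually along the subsequence, and Theorem 3 applies. Since $\sigma\le C$, uniform asymptotic normality would bound each supremum in (11) by
$$
P\{N(0,1)\ge cc'/C\}+o(1).
$$
The limit is smaller than $1/2$, which contradicts (11). ∎

### A.5. Proof of Theorem 4

We use the priors of Section A.3 and fix a matrix $B$ satisfying the bounds in Step 3. The matrix $G=B^TB$ is supported on $U\times U$. In case (i), $|U|\le d/2$, so each column of $\Theta$ has at most $1+d/4+d/2\le d$ non-zero entries. The proof of Theorem 3 then applies unchanged.

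In case (ii), we round $G$ at random. Put $\eta=d\delta_n^2/c_0$, so that $|||G|||_1\le c_0d\eta$. Independently for each $i<j$ with $|G_{ij}|<\eta$, replace $G_{ij}=G_{ji}$ by $\eta\,\mathrm{sign}(G_{ij})$ with probability $|G_{ij}|/\eta$, and by zero otherwise. Write the result as $G+Z$. Then
$$
EZ=0,\qquad\|Z\|_\infty\le\eta,\qquad EZ_{ij}^2\le\eta\min\{\eta,|G_{ij}|\}.
$$
In particular, $\mathrm{Var}(u^TZv)\le2\eta^2=o(R^2)$. Replacing $\Theta$ by $\Theta+Z$ therefore changes $\theta$ by $o_p(R)$.

The number of non-zero off-diagonal entries in a column of $G+Z$ is a sum of independent indicators with mean at most $c_0d$. As in Step 3, the event $\mathcal F$ that all these numbers are at most $d/4$ has probability at least $1-1/p$. On $\mathcal F$,
$$
|||Z|||_1\le d\eta\to0,\qquad\|Z\|_F^2\le|U|d\eta^2,
$$
and $\Theta+Z$ defines a model in $\mathcal G_0(d)$.

Adding $Z$ changes the marginal precision of $\mathbf x_U$ from $I$ to $I+Z$ and preserves the conditional law of $\mathbf x_V$. Let $\Lambda_Z$ be the likelihood ratio of the sample relative to $\Theta$. For $Z,Z'$ in $\mathcal F$, a second-order expansion of the log-determinants gives
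$$
E_\Theta\Lambda_Z\Lambda_{Z'}=\Big\{\frac{\det(I+Z)\det(I+Z')}{\det(I+Z+Z')}\Big\}^{n/2}\le\exp\Big\{n\sum_{i<j}Z_{ij}Z'_{ij}+Cn|U|d^2\eta^3\Big\}.
$$
For independent copies $Z,Z'$, the variables $nZ_{ij}Z'_{ij}$, $i<j$, are independent, centered and bounded by $n\eta^2\le C$. Hence
$$
E\exp\Big(n\sum_{i<j}Z_{ij}Z'_{ij}\Big)\le\exp\Big\{Cn^2\sum_{i<j}(EZ_{ij}^2)^2\Big\}\le\exp(Cn^2|U|d\eta^4).
$$
Both $n|U|d^2\eta^3$ and $n^2|U|d\eta^4$ are $O(\|u\|_0d^5\ell^4/n^2)=o(1)$.

Thus $E_Z[1_{\mathcal F}\Lambda_Z]$ has mean $1-o(1)$ and second moment at most $1+o(1)$ under $\Theta$. It converges to one in $L^1$, uniformly in $B$. Rounding, conditioned on $\mathcal F$, therefore changes each of $P_0$ and $P_1$ by $o(1)$ in total variation. Step 6 of Section A.3 completes the proof. ∎

### A.6. Proof of Proposition 1

Let $w$ be the normalized indicator of $d-1$ variables outside the support $U$ of $u$. Put $r=\delta_n\sqrt{m(d-1)}$, which tends to zero by (4), and take
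$$
\Theta_0^{[1]}=I+r(uw^T+wu^T),\qquad\Theta_0^{[2]}=I.
$$
This model belongs to $\mathcal G_0(d)$, and $u^T\Theta_0^{[k]}u=1$ for both $k$. Direct inversion gives
$$
\Sigma_0^{[1]}=I+\frac{r^2}{1-r^2}(uu^T+ww^T)-\frac r{1-r^2}(uw^T+wu^T).
$$
Its off-diagonal entries are at most $(1+o(1))\delta_n$ in absolute value, and its diagonal entries are $1+O(n^{-1/2})$.

In both groups, the products $x_ix_j$ with $i\ne j$ have variance $1+o(1)$. Bernstein's inequality and a union bound give $\|(\widehat\Sigma^{[k]}-\Sigma_0^{[k]})^-\|_\infty\le2.5\,\delta_n$ with probability tending to one. On this event $\|(\widehat\Sigma^{[k]})^-\|_\infty\le\lambda$. The matrices $\widehat\Theta^{[k]}=\mathrm{diag}(\widehat\Sigma^{[k]})^{-1}$ then satisfy the optimality conditions of (1), with zero subgradient for the fusion term. By strict convexity they form the unique minimizer.

It follows that $\widehat\Theta^{[k]}u$ is supported on $U$ and $\|\widehat\Theta^{[k]}u-u\|_2=O_p(n^{-1/2})$. The $U\times U$ block of $\widehat\Sigma^{[k]}$ has spectral norm $O_p(1+m\delta_n)=O_p(1)$. Therefore
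$$
u^T\widehat\Theta_d^{[k]}u=2-u^T\widehat\Sigma^{[k]}u+O_p(n^{-1/2})=2-u^T\Sigma_0^{[k]}u+O_p(n^{-1/2}).
$$
The difference between the two groups is $-r^2/(1-r^2)+O_p(n^{-1/2})$, and $r^2=m(d-1)\ell/n$. ∎
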